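# A Sharp Threshold for Learning Networked Dynamical Systems from Multi-Step Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PAC learning of a threshold dynamical system on a known network when each example shows only an initial configuration and the configuration $T$ steps later. The thresholds are drawn independently, once, and then stay fixed. Let $\kappa$ be the maximum over nodes of (degree $-1$) times the probability of the node's likeliest threshold. For bounded degree and fixed $\kappa<1$, we give a polynomial-time learner for every network, every $T$, and every distribution of initial configurations that is independent of the thresholds. This includes uniformly random thresholds. For every $\kappa>1$, we show that no polynomial-time learner exists, even for degree three and unrestricted hypotheses, assuming local pseudorandom generators. The algorithm rests on an exponential Fourier tail bound for the state of a node that holds uniformly in time.

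## 1. Introduction

Threshold rules are a standard model for the spread of behavior through a population (Watts, 2002). In a **synchronous dynamical system** (SyDS) with threshold functions, every node of a graph repeatedly counts the 1's in its closed neighborhood and compares the count with its threshold. Nodes may switch on and off many times. The thresholds are usually unknown, so the behavior of the system must be learned from data.

Adiga et al. (2019) studied this task in the probably approximately correct (PAC) model, with examples that span one time step. They asked about observations spanning several steps, and pointed out that an early error can spread during the later steps. With one step, each observed transition gives an inequality for each threshold. With several steps, the inputs to the local functions are hidden, and the learner faces a deep recurrent circuit.

We locate the boundary of efficient learning for this problem when the thresholds are independent random variables. Let $d_v$ be the degree of node $v$, and let $p_v$ be the largest probability of any one value of its threshold. The **branching number** is
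$$\max_v\,(d_v-1)\,p_v .$$
Informally, one extra active neighbor tips $v$ with probability at most $p_v$, and $v$ can pass the change to $d_v-1$ other nodes.

**Summary of results.** Fix a degree bound $\Delta\ge3$ and a bound $\kappa$ on the branching number.

1. **Structure**: If $\kappa<1$, the state of a node at any time is approximated, to mean square error $e^{-\Omega(k)}$, by a sum of functions that each depend on the thresholds in one connected set of at most $k$ nodes (Theorem 1).

2. **Efficient learning**: If $\kappa<1$, the entire configuration after $T$ steps can be learned in polynomial time, for every $T$ and every distribution of initial configurations (Theorem 2). The learner simulates systems with fresh random thresholds and fits a linear combination of their outputs. To predict all but a small fraction of the nodes, it needs linear time and a number of examples independent of the network size and of $T$.

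3. **Unknown networks**: If $\kappa<1$ and initial configurations are uniform, the graph need not be known. Learning then takes quasi-polynomial time from random examples and polynomial time with queries (Corollary 1).

4. **Hardness**: If $\kappa>1$, efficient learning is impossible already for $\Delta=3$, under a standard pseudorandomness assumption (Theorem 3). The result is representation-independent, and it implies the same hardness for worst-case thresholds.

Our guarantees hold with high probability over the thresholds, and the input distribution must be fixed independently of them. The hypotheses are not themselves SyDSs. The exponents depend on $\Delta$ and $\kappa$ and are large.

**Related work.** Later work on PAC learning of SyDSs treats unknown graphs (Qiu et al., 2024a; Chistikov et al., 2026) and multilayer graphs (Qiu et al., 2024b), again from single transitions. For linear threshold cascades, in which nodes never switch off, Narasimhan et al. (2015) show that polynomially many initial and final sets suffice. Their efficient algorithm for that model needs activation times.

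Our order of quantifiers is that of Daniely et al. (2023), who learn random neural networks of constant depth under any fixed input distribution. Their running time is polynomial for each fixed accuracy. Here the depth is unbounded, the same random parameters are reused at every step, and the time is polynomial in the inverse accuracy as well.

Quantities like the branching number govern global cascades on random graphs (Watts, 2002) and damage spreading in the annealed approximation (Derrida & Pomeau, 1986). Decay of damage alone does not give an efficient learner. It confines attention to a ball of radius $O(\log(1/\beta))$ for error $\beta$ per node, but enumerating the thresholds in that ball takes time $\exp(\mathrm{poly}(1/\beta))$. Predicting all $n$ nodes calls for $\beta<1/n$.

Several of our tools have known origins. Lemma 3 is related to the live-edge paths of Kempe et al. (2003) and the self-avoiding telescoping of Weitz (2006). The passage from restrictions to Fourier tails follows the plan of Linial et al. (1993). The learner is a random-features method in the sense of Rahimi & Recht (2008). The hardness proof uses the reduction scheme of Daniely & Vardi (2021).

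## 2. Preliminaries

**The dynamical system model.** Let $G=(V,E)$ be an undirected graph with $n$ nodes and maximum degree at most $\Delta$. Write $N[v]$ for the closed neighborhood of $v$. Node $v$ has a threshold $\theta_v\in\{0,\dots,d_v+2\}$. The successor $F_\theta(x)$ of a configuration $x\in\{0,1\}^V$ is given by
$$F_\theta(x)_v=1\iff \sum_{u\in N[v]}x_u\ge\theta_v .$$
The thresholds are drawn from a **prior** $\mu=\prod_v\mu_v$, and $p_v=\max_s\mu_v(s)$.

**Example:** The experiments of Adiga et al. (2019) draw each $\theta_v$ uniformly. The branching number is then at most $(\Delta-1)/(\Delta+3)<1$, whatever the graph.

**Multi-step learning.** A learner receives $G$, $\mu$, a horizon $T$, and $\epsilon,\delta\in(0,\frac12)$. One hidden vector $\theta\sim\mu$ is drawn. The learner sees independent examples $(x,F_\theta^T(x))$ with $x\sim\mathcal D$, where $\mathcal D$ is unknown and does not depend on $\theta$. With probability at least $1-\delta$ over $\theta$, the examples and its own coins, it must output $h$ with
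$$\Pr_{x\sim\mathcal D}\big[h(x)\ne F_\theta^T(x)\big]\le\epsilon .$$
It is **efficient** if it runs, and $h$ can be evaluated, in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$. Reading $T$ and sampling from $\mu_v$ count as unit operations.

**Pinned systems.** Fix an initial configuration $x$. A **pinning** $\sigma$ of a set $B\subseteq V$ assigns a bit to each edge between $B$ and $V\setminus B$. Nodes outside $B$ are **free**. They start from $x$ and update as usual, except that they always read these bits in place of the states of their neighbors in $B$. Write $y^\sigma_u(t)$ for the state of a free node $u$ at time $t$. It does not depend on $\theta_B$ or $x_B$. The empty pinning gives the original system.

For $A\subseteq V$ and a bit $b$, let $\sigma[A\leftarrow b]$ be the pinning of $B\cup A$ that agrees with $\sigma$ on edges from $B$ and assigns $b$ to edges from $A\setminus B$. We omit $\sigma$ when $B=\emptyset$. By induction on time, raising pinned bits or lowering thresholds can only raise states. Likewise,
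$$y^{\sigma[A\leftarrow0]}_u(t)\le y^\sigma_u(t)\le y_u^{\sigma[A\leftarrow1]}(t)\qquad(u\notin A\cup B).\tag{1}$$

A node **flips** at time $t\ge2$ if its states at times $t$ and $t-2$ differ. The next lemma is a local form of the energy argument of Goles & Olivos (1980).

**Lemma 1.** *Let $U$ be a set of free nodes in a pinned system, and let $t_1\ge2$. Suppose no free neighbor of $U$ outside $U$ flips at a time $\ge t_1$. Then no node of $U$ flips at a time $\ge t_1+12(\Delta+2)|U|$.*

**Proof:** Let $y(t)$ be the state vector on $U$, and let $A$ be the adjacency matrix of $G[U]$ plus the identity. Let $b_u(t)$ be the input to $u$ from outside $U$ at time $t$, plus $\frac12-\theta_u$. Then $y_u(t+1)=1$ exactly when the half-integer $(Ay(t)+b(t))_u$ is positive. Put
$$\Phi(t)=y(t)^\top Ay(t-1)+b(t-1)^\top y(t)+b(t)^\top y(t-1),$$
so that $|\Phi(t)|\le3(\Delta+2)|U|$. For $t+1\ge t_1$ we have $b(t+1)=b(t-1)$, and hence
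$$\Phi(t+1)-\Phi(t)=\big(y(t+1)-y(t-1)\big)^\top\big(Ay(t)+b(t)\big).$$
Each flip at time $t+1$ contributes at least $\frac12$ to this sum. Once a time $\ge t_1$ passes with no flip in $U$, the inputs repeat and there are no further flips. The bound follows. □

**Orthogonal decomposition.** A function $f$ of independent variables $(\omega_u)_{u\in V}$ has an Efron–Stein decomposition $f=\sum_{U\subseteq V}f_U$. The terms are orthogonal in $L^2$, and $f_U$ depends only on $\omega_U$ (O'Donnell, 2014, Chapter 8). Let $\mathbb E_u$ average over $\omega_u$. The operator $\partial_S=\prod_{u\in S}(I-\mathbb E_u)$ is an orthogonal projection, and
$$\|\partial_Sf\|^2=\sum_{U\supseteq S}\|f_U\|^2.\tag{2}$$

## 3. Bounds on the Dependence on Thresholds

In this section the branching number is at most $\kappa\in(0,1)$, and $\alpha>0$ is defined by $\kappa=e^{-8\alpha}$. The letters $c,C$ denote positive constants that depend only on $\Delta$ and $\kappa$. Components of $G$ evolve separately, so we assume that $G$ is connected. Let $\mathrm{st}_v(U)$ be the least size of a connected set of nodes containing $U\cup\{v\}$.

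**Theorem 1.** *Let $\theta\sim\mu$. Let $x$ be fixed, or drawn independently of $\theta$ from a product distribution. For any node $v$ and time $T$, regard $f=F^T_\theta(x)_v$ as a function of the variables $\omega_u=(\theta_u,x_u)$. Then*
$$\sum_{U\subseteq V}e^{\,c\cdot\mathrm{st}_v(U)}\,\|f_U\|^2\le C .$$

The proof uses five lemmas. We charge each long-range effect to an unlikely event on a few thresholds. We then pin those nodes before looking for the next effect, which makes the probability bounds multiply. Throughout the lemmas, $x$ is fixed.

**Multiplying probabilities.** Call an event **$(B,Q,p)$-bounded** if it does not depend on $\theta_B$, and has conditional probability at most $p$ given any values of the thresholds outside $Q$. This property survives enlarging $Q$ or shrinking $B$.

**Lemma 2.** *Suppose $\mathcal E_i$ is $(B_i,Q_i,p_i)$-bounded for $1\le i\le j$, and $Q_i\subseteq B_{i'}$ whenever $i<i'$. Then $\bigcap_i\mathcal E_i$ is $(\bigcap_iB_i,\bigcup_iQ_i,\prod_ip_i)$-bounded.*

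**Proof:** Integrate over $\theta_{Q_1}$ first. Only $\mathcal E_1$ depends on these variables, so its indicator may be replaced by $p_1$. Repeat with the remaining events. □

**Paths of influence.** Paths are directed and have distinct nodes. For a path $\pi=(w_0,\dots,w_\ell)$ of length $\ell\ge1$, let $p(\pi)=p_{w_1}\cdots p_{w_\ell}$. For every node $a$,
$$\sum_{\pi\ni a,\ \text{length }\ell}p(\pi)\le(\ell+1)\Delta\kappa^{\ell-1}\le Ce^{-7\alpha\ell}.\tag{3}$$
To see this, fix the position of $a$ and grow the path from it. There are at most $\Delta$ choices for one edge at $a$. Each interior node $w$ then contributes a factor at most $(d_w-1)p_w\le\kappa$.

**Lemma 3.** *Let $\sigma\le\sigma'$ be pinnings of $B$, and let $t$ be a time. There are $(B,\pi,p(\pi))$-bounded events $\mathcal E(\sigma,\sigma',t,\pi)$, one for each path $\pi$, with the following property. If $y^\sigma_z(t)\ne y^{\sigma'}_z(t)$, then the event occurs for some path that starts along an edge where $\sigma$ and $\sigma'$ differ, visits only free nodes afterwards, and ends at $z$.*

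**Proof:** We use induction on the number of free nodes. Paths not of the stated form get the empty event.

Let $\pi=(w_0,\dots,w_\ell)$ have that form, with $z=w_\ell$. Pass from $\sigma$ to $\sigma'$ by raising one bit at a time in a fixed order. Let $\tau,\tau'$ be the pinnings just before and just after the bit of $w_0w_1$ is raised, and set
$$\mathcal A=\{y^\tau_z(t)=0,\ y_z^{\tau'}(t)=1\}.$$
Raising this bit has exactly the effect of lowering $\theta_{w_1}$ by one. Also, $y^\tau_z(t)$ is nonincreasing as $\theta_{w_1}$ ranges over the integers. So, given the other thresholds, at most one value of $\theta_{w_1}$ produces $\mathcal A$. Thus $\mathcal A$ is $(B,\{w_1\},p_{w_1})$-bounded.

If $\ell=1$, the event for $\pi$ is $\mathcal A$. Otherwise it is
$$\mathcal A\cap\mathcal E\big(\tau[w_1\leftarrow0],\ \tau[w_1\leftarrow1],\ t,\ (w_1,\dots,w_\ell)\big),$$
and Lemma 2 gives the required bound.

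Now suppose $y^\sigma_z(t)\ne y^{\sigma'}_z(t)$. Then $\mathcal A$ holds for some edge $w_0w_1$. If $w_1=z$, we are done. Otherwise, note that $\tau[w_1\leftarrow1]=\tau'[w_1\leftarrow1]$. By (1), the pinnings $\tau[w_1\leftarrow0]$ and $\tau[w_1\leftarrow1]$ give different states at $z$ at time $t$. They differ only on edges from $w_1$, so induction supplies the rest of the path. □

In particular, one wrong threshold corrupts at most $1+\Delta/(1-\kappa)$ nodes in expectation at any given time. To control all times together, we must show that late flips are rare.

**Late flips.** A **witness** $\gamma$ is a finite record that has a connected **body** $Q(\gamma)\subseteq V$, a **target** node in the body, and a **weight** $p(\gamma)$. For any finite family $\mathcal W$ of objects with bodies and weights, put
$$\mathrm{load}(\mathcal W)=\max_{a\in V}\sum_{\gamma\in\mathcal W:\ a\in Q(\gamma)}p(\gamma)\,e^{2\alpha|Q(\gamma)|}.$$
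The families constructed below do not depend on $x$.

**Lemma 4.** *For every $k\ge1$ and every integer $L\ge L_0(k,\Delta,\kappa)$, there is a family $\Lambda(L)$ of witnesses with load at most $L^{-k}$ and the following property. For each pinning $\sigma$ of a set $B$, there are $(B,Q(\lambda),p(\lambda))$-bounded events $\mathcal E(\sigma,\lambda)$, $\lambda\in\Lambda(L)$. If a free node $z$ flips in $y^\sigma$ at a time $\ge L$, then $\mathcal E(\sigma,\lambda)$ occurs for some $\lambda$ with target $z$.*

**Proof:** Set
$$K=\Big\lceil\frac{\ln\Delta}{\alpha}\Big\rceil,\qquad s=\Big\lfloor\frac{\log_\Delta L}{2K+2}\Big\rfloor,\qquad R=Ks,\qquad t_0=\lfloor L/2\rfloor .$$
Then $\Delta^s\le e^{\alpha R}$ and $\Delta^{R+s}\le\sqrt L$.

*The family.* A *segment* consists of a time in $\{t_0,t_0+1\}$ and one of the following:

- (a) a path $\pi$ of length $\ell\ge s$;
- (b) a path $\pi$ of length $\ell\ge R$, and a second path of length $s$ that starts where $\pi$ ends.

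Its length is $\ell$, its weight is $p(\pi)$, and its body is the set of nodes on its paths. By (3), the segments of length $\ell$ whose body contains a given node have total weight at most $C\ell e^{-6\alpha\ell}$. For type (b), this uses that the second path costs a factor at most $(s+2)\Delta^s\le(\ell+2)e^{\alpha\ell}$.

A witness is a sequence of $j$ segments whose bodies have a connected intersection graph, together with a target in one of the bodies. Its body is the union of the bodies, and its weight is the product of the weights.

If the lengths sum to $h$, the body has at most $2h+j\le3h$ nodes. If it contains $a$, the segments can be reordered so that the first contains $a$ and each later one meets an earlier one. There are at most $(3h)^j$ choices for the meeting points and the target. Hence the load is at most
$$j!\sum_{\ell_1,\dots,\ell_j\ge s}(3h)^j\,e^{2\alpha(2h+j)}\prod_{i=1}^jC\ell_ie^{-6\alpha\ell_i}\ \le\ C_j\,e^{-\alpha js},$$
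where $C_j$ does not depend on $L$. Since $s=\Theta(\log L)$, a constant $j=j(k,\Delta,\kappa)$ makes this at most $L^{-k}$ for large $L$.

*The events.* Let segment $i$ have time $t_i$ and first path $\pi_i$, which ends at $z_i$. Put
$$A_i=\pi_1\cup\dots\cup\pi_i,\qquad Z_i=A_{i-1}\cup\{u:\mathrm{dist}(u,z_i)\ge R\},\qquad \sigma_i^b=\sigma[Z_i\leftarrow b],$$
with $A_0=\emptyset$. Define $\mathcal E(\sigma,\lambda)=\bigcap_i\mathcal E(\sigma_i^0,\sigma_i^1,t_i,\pi_i)$. Lemma 2 gives the required bound.

*Finding a witness.* Suppose $z$ flips at a time $\ge L$. Assume that $i-1$ segments have been found, each of length at most $\Delta^R$. Let $U$ be the set of nodes outside $B$ at distance less than $s$ from $A_{i-1}\cup\{z\}$. Then $z\in U$ and $|U|\le3j\sqrt L$. For large $L$, Lemma 1 gives a node $z_i\notin B$, at distance exactly $s$ from $A_{i-1}\cup\{z\}$, that flips in $y^\sigma$ at a time $\ge t_0+2$.

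The systems $\sigma_i^0$ and $\sigma_i^1$ have at most $\Delta^R\le\sqrt L$ free nodes. By Lemma 1, they have no flips at times $\ge t_0+2$. If they agreed at $z_i$ at both times $t_0$ and $t_0+1$, they would agree there at all later times. Then (1) would rule out the flip of $z_i$. So they differ at $z_i$ at some time $t_i\in\{t_0,t_0+1\}$.

Lemma 3 gives a path $\pi_i$ from $Z_i$ to $z_i$, of length at most $\Delta^R$, whose event occurs. If it starts in $A_{i-1}$, it forms a segment of type (a). Otherwise its length is at least $R$, and we add a shortest path from $z_i$ to $A_{i-1}\cup\{z\}$ to get a segment of type (b). The first segment contains $z$, and each later one meets an earlier one. After $j$ steps we have the desired witness. □

**Influence at any time.** We now combine the last two lemmas.

**Lemma 5.** *There are a constant $r=r(\Delta,\kappa)$ and a family $\mathcal W$ of witnesses with load at most $\alpha/2$ and the following property. For each nonempty $B$, there are $(B,Q(\gamma),p(\gamma))$-bounded events $\mathcal E(B,\gamma)$, $\gamma\in\mathcal W$. Suppose $\mathrm{dist}(z,B)\ge r$, and $y_z^{[B\leftarrow0]}$ and $y_z^{[B\leftarrow1]}$ differ at some time. Then $\mathcal E(B,\gamma)$ occurs for some $\gamma$ with target $z$ whose body meets $B$.*

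**Proof:** Put $L_\ell=\lceil e^{\alpha\ell}\rceil$, and apply Lemma 4 with $k=K+3$. Each path $\pi$ of length $\ell\ge r$ gives two kinds of witnesses, whose target is the last node of $\pi$.

- A pair $(\pi,t)$ with $0\le t<L_\ell$. It has body $\pi$, weight $p(\pi)$, and event $\mathcal E([B\leftarrow0],[B\leftarrow1],t,\pi)$.
- A triple $(\pi,b,\lambda)$, where $b$ is a bit and $\lambda\in\Lambda(L_\ell)$ has the same target. It has body $\pi\cup Q(\lambda)$, weight $p(\lambda)$, and event $\mathcal E([B\leftarrow b],\lambda)$.

For triples, a given node lies either in $Q(\lambda)$ or at one of the $\ell+1$ positions of $\pi$. So the load is at most
$$\sum_{\ell\ge r}e^{2\alpha(\ell+1)}\Big(CL_\ell\,e^{-7\alpha\ell}+2(\ell+2)\Delta^\ell L_\ell^{-K-3}\Big).$$
The series converges because $\Delta\le e^{\alpha K}$. Choose $r$ so that the sum is at most $\alpha/2$ and $L_r\ge\max(L_0,2)$.

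Let $\rho=\mathrm{dist}(z,B)$, and let $t$ be the first time at which the two systems differ at $z$. If $t<L_\rho$, Lemma 3 gives a pair, since any path from $B$ to $z$ has length at least $\rho$. Otherwise the systems agree at $z$ at time $t-2$, so $z$ flips in one of them at time $t\ge L_\rho$. Lemma 4 and a shortest path from $B$ to $z$ then give a triple. □

**Summing over clusters.** A set $\mathcal C$ of objects is a **cluster at $a$** if their bodies, together with $\{a\}$, have a connected intersection graph. The empty set is a cluster. The following estimate is standard in cluster expansions (cf. Kotecký & Preiss, 1986).

**Lemma 6.** *In a finite family with load at most $\alpha$, the clusters at any node satisfy $\sum_{\mathcal C}\prod_{\gamma\in\mathcal C}p(\gamma)e^{\alpha|Q(\gamma)|}\le e^\alpha$.*

**Proof:** Restrict the sum to clusters with at most $h$ objects, and use induction on $h$. The case $h=0$ is clear.

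From a cluster at $a$, remove the objects containing $a$. Each component of the remainder meets some removed object $\gamma$ at some node $b$. Assign it to one such pair $(\gamma,b)$. The objects assigned to $(\gamma,b)$ form a smaller cluster at $b$. Therefore the sum is at most
$$\prod_{\gamma:\ a\in Q(\gamma)}\Big(1+p(\gamma)e^{\alpha|Q(\gamma)|}\cdot e^{\alpha|Q(\gamma)|}\Big)\le e^{\alpha}.\qquad\square$$

**Proof of Theorem 1:** For nonempty $S$, let $\mathcal R_S$ be the event that $f$ depends on every variable in $S$ once the variables outside $S$ are fixed. Where $\mathcal R_S$ fails, $\partial_Sf=0$. For each fixing, $\partial_S$ acts as an orthogonal projection, and $|f|\le1$. Hence $\|\partial_Sf\|^2\le\Pr[\mathcal R_S]$.

*A scan.* Start with $B=S$ and visit all nodes once, in a fixed order. If the current node $z$ satisfies the hypothesis of Lemma 5, select the first witness provided by that lemma and add its body to $B$. Let $\Gamma$ be the set of selected witnesses, and let $B^*$ be the final $B$. The scan does not depend on $\omega_S$.

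The targets of the witnesses in $\Gamma$ determine their order, and hence the set $B$ at each selection. So Lemma 2 gives, for every $x$ and every set $\Gamma_0$,
$$\Pr_\theta[\Gamma=\Gamma_0]\le\prod_{\gamma\in\Gamma_0}p(\gamma).\tag{4}$$

*Connectivity.* Let $H=\{z:\mathrm{dist}(z,B^*)<r\}$. When a node $z\notin H$ was visited, it was at distance at least $r$ from $B$, yet no witness was selected. So its two pinned trajectories agreed. By (1), its true trajectory is the same for all values of $\omega_S$.

It follows that the trajectories in a component of $G[H]$ depend on $\omega_S$ only through the nodes of $S$ in that component. Every component of $G[H]$ meets $S$. Thus, on $\mathcal R_S$, the set $H$ is connected and contains $v$.

Consider the singletons $\{u\}$, $u\in S$, and the bodies of the witnesses in $\Gamma$. Their intersection graph has at most $|S|$ components, since each body meets an earlier body or a singleton. Call a path of length less than $2r$ a *link*, allowing length zero. Assign each node of $H$ to a nearest component. An edge of $G[H]$ whose ends are assigned differently yields a link between the two components. So, on $\mathcal R_S$, at most $|S|-1$ links join all the components, and one more reaches $v$. The singletons, witnesses and links then form a cluster at $v$, whose body sizes sum to at least $\mathrm{st}_v(S)$.

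*Summation.* Add all singletons and links to $\mathcal W$ as two new kinds of objects, each of weight $1/m$. Choose the integer $m=m(\Delta,\kappa)$ so that the total load is at most $\alpha$, and put $q=m^2$. The cluster above determines $S$ and $\Gamma$, and it contains at most $2|S|$ new objects. By (4) and Lemma 6,
$$\sum_{S\ne\emptyset}q^{-|S|}e^{\alpha\,\mathrm{st}_v(S)}\Pr[\mathcal R_S]\le e^\alpha .$$
Adding the term $S=\emptyset$ and using (2), we obtain
$$\sum_U\|f_U\|^2\sum_{S\subseteq U}q^{-|S|}e^{\alpha\,\mathrm{st}_v(S)}\le2e^\alpha .$$

Color the nodes of $U$ independently and uniformly with $q$ colors, giving classes $S_1,\dots,S_q$. Then $\Pr[S_1=S]\le q^{-|S|}$ and $\sum_i\mathrm{st}_v(S_i)\ge\mathrm{st}_v(U)$. By Jensen's inequality, the inner sum is at least
$$\mathbb E\,e^{\alpha\,\mathrm{st}_v(S_1)}\ge e^{\alpha\,\mathrm{st}_v(U)/q}.$$
The theorem follows with $c=\alpha/q$. □

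## 4. Efficiency of Learning Algorithms

**Learning below the critical value.** Theorem 1 places the state of a node, as a function of $\theta$, close to a space of small dimension that does not depend on $x$. As a result, the hidden system is nearly a linear combination of a few independently drawn systems. Algorithm 1 finds such a combination.

**Algorithm 1** Regression on simulated systems, with parameters $L,J,M,m$.

1. If $T\le L$, set $T'=T$. Otherwise let $T'\in\{L,L+1\}$ have the parity of $T$.
2. Draw $\theta^1,\dots,\theta^J$ independently from $\mu$. Obtain examples $(x^i,y^i)$, $1\le i\le m$.
3. For each node $v$, use linear programming to find $a^v$ that minimizes
$$\sum_{i=1}^m\Big|\,y^i_v-\sum_{j=1}^Ja_j\,F^{T'}_{\theta^j}(x^i)_v\Big|\quad\text{subject to}\quad\|a\|_1\le M .$$
4. Output $h$, where $h(x)_v=1$ if and only if $\sum_ja^v_j\,F^{T'}_{\theta^j}(x)_v\ge\frac12$.

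**Theorem 2.** *Fix $\Delta$ and $\kappa<1$. There is a constant $C$ such that, for every $\beta\in(0,\frac12)$, Algorithm 1 with suitable parameters uses at most $\beta^{-C}$ examples, runs in time $n\beta^{-C}$, and has the following guarantee. For every graph of maximum degree at most $\Delta$, every prior with branching number at most $\kappa$, every $T$, every $\mathcal D$ and every node $v$,*
$$\mathbb E\ \Pr_{x\sim\mathcal D}\big[h(x)_v\ne F^T_\theta(x)_v\big]\le\beta .$$
*The expectation is over $\theta$, the examples and the learner's coins. With $\beta=\epsilon\delta/n$, Algorithm 1 is an efficient learner.*

**Proof:** Write $f(\theta,x)=F^{T'}_\theta(x)_v$. If this differs from $F^T_\theta(x)_v$, then $v$ flips at a time $\ge L$. By Lemma 4 with $k=1$ and $B=\emptyset$, this has probability at most $1/L$ once $L\ge L_0$.

For an integer $k$, let $\mathcal V\subseteq L^2(\mu)$ be spanned by the functions that depend only on the thresholds in one connected set of at most $k$ nodes containing $v$. Each such set is the range of a walk from $v$ with at most $2k-2$ steps, so there are at most $\Delta^{2k}$ of them. Hence
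$$R:=\dim\mathcal V\le\big(\Delta^2(\Delta+3)\big)^k .$$
Let $\Pi$ be the orthogonal projection onto $\mathcal V$. By Theorem 1, for every $x$,
$$\|f(\cdot,x)-\Pi f(\cdot,x)\|^2\le\zeta:=Ce^{-ck}.$$

Take an orthonormal basis $\psi_1,\dots,\psi_R$ of $\mathcal V$, and put $\mathcal K(\theta,\theta')=\sum_i\psi_i(\theta)\psi_i(\theta')$. For independent $\theta,\theta'\sim\mu$,
$$\mathbb E\,\mathcal K(\theta,\theta')^2=R,\qquad \Pi f(\theta,x)=\mathbb E_{\theta'}\big[\mathcal K(\theta,\theta')f(\theta',x)\big].$$
Define $a^*_j=\mathcal K(\theta,\theta^j)/J$. These coefficients do not depend on $x$, and $\mathbb E\|a^*\|_1\le\sqrt R$. Given $\theta$, the sum $\sum_ja_j^*f(\theta^j,x)$ is an average of $J$ independent unbiased estimates of $\Pi f(\theta,x)$. Its mean square error, averaged over $\theta$, is at most $R/J$.

Let $\mathcal L(a)=\mathbb E_{x\sim\mathcal D}\big|F^T_\theta(x)_v-\sum_ja_jf(\theta^j,x)\big|$. Since $\mathcal D$ does not depend on $\theta$, the bounds above give
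$$\mathbb E\,\mathcal L(a^*)\le 1/L+\sqrt\zeta+\sqrt{R/J}.$$

Condition on $\theta,\theta^1,\dots,\theta^J$ with $\|a^*\|_1\le M$. We use the Rademacher bound for a 1-Lipschitz loss, $J$ features in $[0,1]$, and coefficients of $\ell_1$ norm at most $M$. It states that the expected excess loss of the empirical minimizer is at most $2M\sqrt{2\ln(2J)/m}$ (Shalev-Shwartz & Ben-David, 2014, Theorem 26.3 and Lemmas 26.9 and 26.11).

The rounded prediction errs with probability at most $2\mathcal L(a^v)$. Also, $\Pr[\|a^*\|_1>M]\le\sqrt R/M$. So the expected error at $v$ is at most
$$\frac{\sqrt R}{M}+\frac2L+2\sqrt\zeta+2\sqrt{\frac RJ}+4M\sqrt{\frac{2\ln(2J)}m}.$$
Choose $k=O(\log(1/\beta))$, so that $R=\mathrm{poly}(1/\beta)$. Then choose $L,M,J,m=\mathrm{poly}(1/\beta)$ to make each term at most $\beta/5$.

The simulations take time $O(nLJm)$, and each of the $n$ linear programs has size $\mathrm{poly}(1/\beta)$. The last claim follows from a union bound over the nodes and Markov's inequality. □

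**Learning when the network is unknown.** Theorem 1 also controls the dependence on the initial states.

**Corollary 1.** *Fix $\Delta$ and $\kappa<1$, and let $\mathcal D$ be uniform. Without knowing $G$, $\mu$ or $T$, a learner can meet the $(\epsilon,\delta)$ guarantee from random examples in time $n^{O(\log(n/\epsilon\delta))}$. With queries to $x\mapsto F^T_\theta(x)$, it can do so in time $\mathrm{poly}(n/\epsilon\delta)$.*

**Proof:** Let $\mathcal U_v=\{U:\mathrm{st}_v(U)\le k\}$. This family is closed under subsets, and it has at most $(2\Delta^2)^k$ members, each of size at most $k$. Apply Theorem 1 with uniform $x$. For fixed $\theta$, the function $\sum_{U\in\mathcal U_v}f_U$ is a linear combination of parities of $x$ indexed by $\mathcal U_v$. So the Fourier weight of $x\mapsto F^T_\theta(x)_v$ outside $\mathcal U_v$ has expectation at most $Ce^{-ck}$.

For a suitable $k=O(\log(n/\epsilon\delta))$, with probability at least $1-\delta/2$ this weight is at most $\epsilon/(16n)$ for all $v$. We now use two known algorithms for $\{0,1\}$-valued functions. If the weight above degree $k$ is at most $\eta/16$, random examples suffice to reach error $\eta$ in time $\mathrm{poly}(n^k,1/\eta)$ (Linial et al., 1993). If the weight outside some $W$ coefficients is at most $\eta/16$, queries suffice to reach error $\eta$ in time $\mathrm{poly}(n,W,1/\eta)$ (Kushilevitz & Mansour, 1993). Apply them at each node with $\eta=\epsilon/n$ and failure probability $\delta/(2n)$. □

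**Complexity of learning above the critical value.** We assume the existence of local pseudorandom generators with polynomial stretch, in the form used by Daniely & Vardi (2021).

**Assumption 1.** *For every $s>1$, there are $k$ and $P:\{0,1\}^k\to\{0,1\}$ with the following property. Draw $n_0^s$ independent uniform ordered $k$-tuples of distinct indices in $[n_0]$. Label them either by applying $P$ to the indexed bits of one uniform secret seed in $\{0,1\}^{n_0}$, or by independent uniform bits. No probabilistic polynomial-time algorithm distinguishes the two cases with advantage greater than $1/3$ for all large $n_0$.*

**Theorem 3.** *Under Assumption 1, for every $\kappa>1$ there is no efficient learner for graphs of maximum degree 3 and priors with branching number at most $\kappa$. This holds for unrestricted hypotheses and $T=O(n)$.*

Such a graph has at most $6^n$ threshold vectors, so $O((n+\log(1/\delta))/\epsilon)$ examples suffice if time is unlimited. The obstacle is therefore computational.

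Fix a rational $q$ with $\frac12<q<\min(1,\kappa/2)$. In the construction, every node of degree at most two has threshold 1, and only such nodes start in state 1. Hence $x\le F_\theta(x)$, and states never decrease. A node **fires** when it first takes state 1.

A signal may be lost at each node of degree three. The first lemma merges many inputs while losing only a constant fraction of them. A **mesh** is a graph of maximum degree 3 with distinguished leaves: inputs $1,\dots,N$ and one output. Its nodes of degree three independently have threshold 1 with probability $q$, and threshold 2 otherwise. An input is **live** if starting from that input alone eventually fires the output.

**Lemma 7.** *There is a constant $c>0$ such that, for large $N$, one can sample a mesh with $O(N)$ nodes in expected polynomial time, with the following property. For two independent meshes with their thresholds, with probability at least $c$, at least $cN$ indices are live in both.*

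**Proof:** Fix a rational $b>0$ with $q(1-b)>\frac12$. Take a uniformly random cubic graph on $M$ nodes, and mark each node independently with probability $b$. Replace each marked node by three leaves, one for each incident edge. Call an original node *open* if it is unmarked and has threshold 1.

Nodes are open independently with a fixed probability greater than $\frac12$. By Fountoulakis (2007, Theorem 1.1), there is then a constant $c_1>0$ such that, with probability $1-o(1)$, some open component has at least $c_1M$ nodes.

Explore the open component of a given node, revealing the status of each node when it is first reached. The revealed statuses are independent. By a Chernoff bound, the probability that at least $c_1M$ statuses are revealed but fewer than $bc_1M/2$ are marks is $e^{-\Omega(M)}$. Take a union bound over starting nodes. With probability $1-o(1)$, some open component is adjacent to at least $c_2M$ leaves, where $c_2=bc_1/2$.

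Take $M=\Theta(N)$ even with $c_2M\ge N+1$. Choose the inputs and the output as distinct uniformly random leaves, restarting if there are too few. An input is live if it and the output are both adjacent to the large component. There are at most $3M$ leaves. So, given the large components, each index is live in both meshes with probability at least $c_3=(c_2/4)^4$. The number of such indices is at most $N$, so it is at least $c_3N/2$ with probability at least $c_3/2$. □

*The function to be computed.* Given $P$, define $g$ on bits $\ell_{j,b},e_{j,b}$, for $j\in[k]$ and $b\in\{1,2\}$. It equals 1 exactly when every $\ell_{j,b}$ is 1 and one of the following holds:

- $\sum_{j,b}e_{j,b}>k$;
- $e_{j,1}+e_{j,2}=1$ for every $j$, and $P(e_{1,1},\dots,e_{k,1})=1$.

This is a slice construction in the style of Berkowitz (1982). The function is monotone and nonconstant, so it has an AND/OR formula of size $O_k(1)$.

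*Circuits.* AND gates, OR gates and splitters are nodes of degree three, with *intended* thresholds 2, 1 and 1. Each connection from a source to a destination consists of an optional delay path followed by a diode (cf. Goles et al., 2013). A diode is a 4-cycle that is entered at one node and left at the opposite node. The exit has intended threshold 2, and the other nodes have intended threshold 1.

With these thresholds, the destination alone cannot fire the exit. So nothing in a connection fires before its source. The exit fires exactly $w+3$ steps after the source, where $w$ is the number of nodes on the delay path. Thus the gates perform their usual operations.

*The network.* Take $2k$ independent meshes, indexed by $(j,b)$. Let $L=\Theta(N)$ be an even integer that exceeds every mesh size by at least 2. A *signal path* is a pendant path with $9L$ nodes. To send a *signal at time $t$*, we start with a single 1 at distance $t$ from its attached end.

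1. Attach a **key node** to each input of each mesh, and attach two signal paths to each key node. The **key bit** $K_{j,b,i}$ is 1 if the key node at input $i$ of mesh $(j,b)$ has threshold 1, and 0 otherwise.
2. Connect the output of mesh $(j,b)$ to a splitter. One copy serves as $\ell_{j,b}$. The other is delayed by a path of $3L$ nodes and serves as $e_{j,b}$. Feed these to a circuit for $g$.
3. Connect the circuit's output to a node $o$ with intended threshold 1. Attach to $o$ one signal path, called the clock, and an output path with $10L$ nodes.

Nodes of degree three outside the meshes get thresholds uniform on $\{1,2\}$. The branching number is at most $2q<\kappa$, and the network has $n=\Theta_k(N^2)$ nodes.

For an address $\mathbf i\in[N]^k$, define $x(\mathbf i)$ as follows. In mesh $(j,b)$, key node $i_j$ receives signals at times $0$ and $2L$. Every other key node receives both signals at time $8L$. The clock sends a signal at time $t^*=9L/2$. Let $\mathcal D$ be the law of $x(\mathbf i)$ for uniform $\mathbf i$, and put $T=t^*+10L$.

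The learner sees every node at time $T$, so we must check that the keys affect only one of them.

**Lemma 8.** *Suppose $N$ is large and the nodes added in steps 2 and 3 have their intended thresholds. Let $\ell_{j,b}$ indicate that input $i_j$ of mesh $(j,b)$ is live, and let $e_{j,b}=\ell_{j,b}K_{j,b,i_j}$. In $F^T_\theta(x(\mathbf i))$, the last node of the output path has state $g(\ell,e)$. The states of all other nodes depend on neither $\mathbf i$ nor the key bits.*

**Proof:** A selected key node fires at time 1 if its bit is 1, and at time $2L+1$ otherwise. Before time $8L$, an unselected key node can fire only after its mesh input has fired, so it has no effect on the mesh. The diodes prevent any effect from the circuit. Hence the output of mesh $(j,b)$ fires:

- during $[0,L]$, if $e_{j,b}=1$;
- during $[2L,3L]$, if $\ell_{j,b}=1$ and $e_{j,b}=0$;
- not before $8L$, if $\ell_{j,b}=0$.

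So each input of the circuit for $g$ fires by time $4L+O_k(1)$ if its bit is 1, and not before $5L$ otherwise. The same then holds for the circuit's output.

Consequently, $o$ fires by time $t^*$ if $g=1$, and exactly at time $t^*+1$ if $g=0$. At time $T$, the last node of the output path has state $g$, and the rest of that path has fired.

By time $9L$, all signal paths and key nodes have fired, and each mesh has reached the closure of the set of all its inputs. By time $13L<T$, the circuit has settled too. These final states are determined by the graph and the mesh thresholds. □

**Proof of Theorem 3:** Suppose an efficient learner exists, with running and evaluation time at most $(n/\epsilon\delta)^a$ for an integer $a\ge1$. Apply Assumption 1 with $s=2a+1$ to get $k$ and $P$. Given an instance with seed length $n_0$, put $N=\lfloor n_0/k\rfloor$, and identify the pairs $(j,i)\in[k]\times[N]$ with distinct seed positions.

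Draw the network and its thresholds as above. Let $I_j$ be the set of indices $i$ that are live in both meshes $(j,1)$ and $(j,2)$ and satisfy $K_{j,1,i}\ne K_{j,2,i}$. Put $I=I_1\times\dots\times I_k$. Let $\Xi$ record the graph, the sets $I_j$, and all thresholds except those of the key pairs $(j,i)$ with $i\in I_j$. Given $\Xi$, the omitted bits $K_{j,1,i}$ are independent and uniform. We may therefore take them to be the corresponding bits of the secret seed.

Call $\Xi$ *good* if the nodes from steps 2 and 3 have their intended thresholds and every $|I_j|\ge cN/3$. By Lemma 7 and a Chernoff bound, this has probability at least a constant $c_k>0$.

For good $\Xi$, Lemma 8 lets us compute every example except for its last output bit, which we call its label. There are three cases.

- If some selected input is not live, the label is 0.
- If all selected inputs are live but $\mathbf i\notin I$, then some selected key pair has equal bits. The label is 1 exactly when $\sum e_{j,b}>k$. This can be read from $\Xi$, because each omitted pair contributes exactly 1.
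- If $\mathbf i\in I$, the label is $P$ applied to the seed bits at $(1,i_1),\dots,(k,i_k)$.

Call a tuple of the instance *usable* if it equals $((1,i_1),\dots,(k,i_k))$ for some $\mathbf i\in I$. Usable tuples are independent and uniform on $I$. With probability $1-o(1)$, there are $\Omega_k(N^{2a+1})$ of them.

The distinguisher samples $\Xi$ until it is good. It gives up and rejects after a polynomial time limit, chosen so that this has probability at most $0.01$. It runs the learner, within its time bound, with
$$\epsilon=(c/3)^k/1000,\qquad\delta=c_k/100 .$$
To supply an example, it draws $\mathbf i$ uniformly. If $\mathbf i\notin I$, it computes the label itself. If $\mathbf i\in I$, it substitutes the next usable tuple and that tuple's label. The learner requests only $O_k(N^{2a})$ examples. Finally, the distinguisher accepts if the hypothesis predicts the labels of five unused usable tuples correctly. It rejects if it runs out of tuples or time.

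In the pseudorandom case, the examples have exactly the distribution of the learning problem conditioned on $\Xi$ being good. The learner fails with conditional probability at most $\delta/c_k=0.01$. When it succeeds, its error on a uniform element of $I$ is at most $0.001$. So the distinguisher accepts with probability at least $0.9$ for large $N$.

In the random case, the five test labels are uniform and independent of the hypothesis, so it accepts with probability at most $1/32$. The advantage exceeds $1/3$, contradicting Assumption 1. □

## 5. Summary and Future Work

For every degree bound $\Delta\ge3$, learning threshold SyDSs from multi-step observations changes character at branching number 1. Below this value, regression on simulated systems succeeds in polynomial time for every network, horizon and fixed input distribution. Above it, some networks and priors admit no efficient learner, under Assumption 1.

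Several questions remain. We do not settle the case $\kappa=1$, and our exponents are far too large for the bounds to be practical. It would be useful to handle unbounded degrees, to output a threshold assignment rather than a linear combination, and to make Corollary 1 polynomial without queries. Another direction is to let the first configuration of each example come from the system's own evolution, so that its distribution depends on the thresholds.
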